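\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newenvironment{pf}{\noindent{\it Proof.~~}}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\wt}{\widetilde}
\newcommand{\rd}{{\rm d}}
\newcommand{\re}{{\rm e}}

\begin{document}

\title{Negative Dependence of the Ages of Information in Multi-Source Preemptive M/G/1 Systems with Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the dependence among the ages of information (AoIs) of independent Poisson sources sharing a server that always works on the newest packet and stores preempted packets. The number of sources, the load and the source-dependent service time distributions are arbitrary. For an unlimited buffer, we prove that the AoIs are \emph{negatively associated}: nondecreasing functions of the AoIs of two disjoint groups of sources have nonpositive covariance. This remains true when the two groups are observed at two different times. For the same system we obtain the covariance of two simultaneous AoIs in closed form. For every finite buffer that discards its oldest packet on overflow, we prove the weaker property of negative upper orthant dependence, which still makes all correlation coefficients nonpositive. This weaker property also holds after any number of such servers in tandem, provided that service is exponential, the buffers are unlimited, and all sources share the route and the service rates.
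\end{abstract}

\begin{IEEEkeywords}
Age of information, queueing theory, multiple sources, preemptive resume, negative association, tandem queues.
\end{IEEEkeywords}

\section{Introduction}

A monitoring system usually reports several quantities through one communication resource, and a decision often requires several of the reports to be fresh at once. Freshness is measured by the age of information (AoI) \cite{KYG,YK}. If $\eta_k(t)$ is the latest timestamp received from source $k$ by time $t$, the AoI of that source is
\[
A_k(t):=t-\eta_k(t).
\]
The marginal distributions of the AoIs do not determine the probability that all reports are fresh, or the risk of a large total age. These depend on how the shared server couples the sources.

Two effects compete. Service given to one source is withheld from the others, which suggests negative dependence. A long service time or a period of congestion makes all sources stale together, which suggests positive dependence.

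Jiang, Tokuyama, Wada and Yajima \cite{JTWY} computed the correlation coefficient for two sources in a preemptive M/M/1/1 system and found that it is always negative. They asked about more general models and about the dependence among several sources. Jiang and Miyoshi \cite{JM} derived the joint Laplace transform for the M/G/1/1 pushout server, and proved negative correlation for two sources with general service times. Abd-Elmagid and Dhillon \cite{AD} developed equations for joint moments in Markovian systems. In their exponential single-server examples, the correlation is negative with preemption and can be positive without it.

These sign results come from explicit formulas for pairs of AoIs. To our knowledge, the published results cover neither servers that store preempted packets nor arbitrary monotone functions of groups of AoIs. A buffer adds a further positive effect, since one long packet can hold up stored packets of many sources.

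In this paper, we show that the negative effect nevertheless prevails when the newest packet is always served first. The sources are independent Poisson processes of any number and any rates. Our contributions are as follows.
\begin{itemize}
\item For one server with an unlimited buffer and arbitrary source-dependent service times, the AoIs are negatively associated in the sense of \cite{JP}. The defining inequality holds even between two different observation times (Theorem~\ref{thm:NA}). This is our main result.
\item For the same system, the covariance of two AoIs factorizes (Theorem~\ref{thm:cov}). With two sources, it is minus the product of the reductions in mean AoI brought by the buffer.
\item For every buffer size, with the oldest packet discarded on overflow, the joint tail of the AoIs is at most the product of the marginal tails (Theorem~\ref{thm:finite}).
\item The same tail bound holds for exponential servers in tandem with unlimited buffers, when the route and the service rates are common to all sources (Theorem~\ref{thm:tandem}).
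\end{itemize}

The main proof interpolates between one system and two independent systems. The two conditional expectations that arise are \emph{convolved} as functions of the unused service capacity. A related use of sums appears in the inequality of van den Berg and Kesten for new-better-than-used variables \cite{BK}. The sign of each interpolation step comes from a discrete form of Pitman's theorem \cite{Pit} and of its extension by Bertoin \cite{Ber}.

Section~\ref{sec:model} describes the model. Sections~\ref{sec:NA} and~\ref{sec:cov} treat the unlimited buffer, Section~\ref{sec:finite} arbitrary buffer sizes, and Section~\ref{sec:tandem} servers in tandem. Section~\ref{sec:num} gives an example, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

Let $\bbK=\{1,\dots,K\}$ with $K\ge2$. Source $k$ generates packets according to a Poisson process on $\mathbb{R}$ with rate $\lambda_k>0$, and $\lambda:=\sum_k\lambda_k$. Its service times are i.i.d.\ copies of a random variable $S_k\in(0,\infty)$, with Laplace-Stieltjes transform $\wt S_k$. All generation processes and service times are independent. No moment or load condition is imposed.

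The server always works on the newest packet present. A preempted packet later resumes its service. The system holds at most $B\in\{1,2,\dots,\infty\}$ packets, including the one in service. If a new packet finds it full, the oldest packet is discarded. Thus $B=1$ is the model of \cite{JTWY,JM}. A packet is \emph{delivered} when its service is completed, and each monitor keeps the latest timestamp delivered to it.

The fate of a packet does not depend on older packets. This defines stationary AoI processes at every load. We write $A_k:=A_k(0)$ and $A_I(t):=(A_k(t))_{k\in I}$. The AoIs have no atoms, because $-A_k$ is a point of a Poisson process. They also have exponential tails. Indeed, for large $c$, disjoint intervals of length $2c$ have independent positive chances of containing exactly one packet, generated by source $k$ in the first half and with service time at most $c$.

We use a slotted approximation. Fix $H>0$ and put $\delta=H/N$. Slot $n$ is $[-n\delta,-(n-1)\delta)$ for $1\le n\le N$, so \emph{slots are numbered backward in time}. Keep the first packet of each slot, move it to the beginning of the slot, and round its service time up to a whole number of slots. Packets generated before $-H$ are ignored, and a monitor that has received nothing holds the timestamp $-H$.

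The \emph{type} $\xi_n$ of slot $n$ is $o$ if the slot is empty. Otherwise it consists of the source and the rounded service time of the packet. Let $|e|$ be the service time of type $e$ in slots, with $|o|=0$. For $M\subset\bbK$, we write $e\in M$ if $e$ is a packet from a source in $M$. The types are i.i.d., and we set
\[
\pi_e:=\PP(\xi_n=e),\qquad \varepsilon:=1-\pi_o\le\lambda\delta .
\]

\begin{lem}\label{lem:approx}
Let $s\in(-H,0]$ and $d=\lfloor -s/\delta\rfloor$. For every $B$, the slotted AoI of source $k$ at time $-d\delta$ converges almost surely to $\min\{A_k(s),H+s\}$ as $N\to\infty$.
\end{lem}
The proof is given in Appendix~\ref{app:approx}.

\section{Negative Association}\label{sec:NA}

In this section $B=\infty$. Let $Z_n$ be the number of slots among $1,\dots,n$ that are left unused by the packets of those slots. A packet in slot $n$ can use $Z_{n-1}+1$ slots before time~0. Hence it is delivered by time 0 exactly when $|\xi_n|\le Z_{n-1}+1$, and
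\begin{equation}\label{eq:Z}
Z_0=0,\qquad Z_n=(Z_{n-1}+1-|\xi_n|)^+ .
\end{equation}
Put $X_n=\xi_n$ if $|\xi_n|\le Z_{n-1}+1$, and $X_n=o$ otherwise. The record $X^n:=(X_1,\dots,X_n)$ shows only delivered packets.

The next lemma says that, given this record, one more unobserved step of \eqref{eq:Z} makes the unused capacity stochastically larger.

\begin{lem}\label{lem:W}
For $n\ge0$ and every integer $a\ge1$,
\[
\sum_e\pi_e\PP(Z_n\ge a+|e|-1\mid X^n)\ge\PP(Z_n\ge a\mid X^n).
\]
\end{lem}
\begin{pf}
Define $W$ on $\mathbb Z$ by $W(y)=0$ for $y<0$, $W(0)=1$, and
\begin{equation}\label{eq:W}
\sum_e\pi_eW(y+1-|e|)=W(y),\qquad y\ge0.
\end{equation}
This determines $W$, since $\pi_o>0$. For a record $x=(x_1,\dots,x_n)$ of positive probability, let $Y=\sum_i(1-|x_i|)$ and $\pi(x)=\prod_i\pi_{x_i}$. We claim the following discrete form of the results in \cite{Pit,Ber}:
\begin{equation}\label{eq:pitman}
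\PP(X^n=x,\,Z_n\ge a)=\pi(x)W(Y-a),\quad a\ge0.
\end{equation}
It holds for $n=0$. Assume it for $n$, and note that it forces $Y\ge0$. If $e\ne o$ or $a\ge1$, then
\begin{multline*}
\PP(X^{n+1}=xe,\,Z_{n+1}\ge a)\\
=\pi_e\PP(X^n=x,\,Z_n\ge a+|e|-1),
\end{multline*}
which has the required value. In the remaining case, \eqref{eq:W} gives
\begin{align*}
\frac{\PP(X^{n+1}=xo)}{\pi(x)}&=W(Y)-\sum_{e\ne o}\pi_eW(Y+1-|e|)\\
&=\pi_oW(Y+1).
\end{align*}
This proves \eqref{eq:pitman}. If $a\le Y$, the lemma holds with equality by \eqref{eq:W}. If $a>Y$, its right-hand side is zero.
\end{pf}

Fix $0\le d<N$ and disjoint sets $I,J\subset\bbK$. Let $\mathcal D_I$ be the set of pairs $(n,k)$, $k\in I$, such that slot $n$ holds a packet of source $k$ delivered by time $-d\delta$. Define $\mathcal D_J$ in the same way, with $J$ and time 0.

\begin{lem}\label{lem:slot}
If $f$ and $g$ take values in $[0,1]$ and are nondecreasing under inclusion, then
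\[
\Cov\big(f(\mathcal D_I),g(\mathcal D_J)\big)\le4N\varepsilon^2 .
\]
\end{lem}
\begin{pf}
\emph{Step 1: conditional expectations.}
For a record $x$, define $\zeta_n(x)=0$ for $n\le d$, and
\[
\zeta_n(x)=(\zeta_{n-1}(x)+1-|x_n|)^+,\qquad n>d .
\]
Then $Z'_n:=\min\{Z_n,\zeta_n(X^n)\}$ is zero for $n\le d$ and obeys the recursion in \eqref{eq:Z} for $n>d$. Indeed, if $X_n=\xi_n$, both entries of the minimum obey it. Otherwise $Z_n=0$ and $|\xi_n|>Z'_{n-1}+1$.

Thus $Z'_n$ is the unused capacity before time $-d\delta$. A packet in slot $n>d$ is delivered by that time exactly when $|\xi_n|\le Z'_{n-1}+1$. Equivalently, $X_n\ne o$ and $|X_n|\le\zeta_{n-1}+1$. Both $\mathcal D_I$ and $\mathcal D_J$ are therefore functions of $X^N$.

Start the Markov chain $(X^n,Z_n)$ at step $n$ from an arbitrary state $(x,z)$. Let $F_n(x,z)$ and $G_n(x,z)$ be the resulting expectations of $f(\mathcal D_I)$ and $g(\mathcal D_J)$. The recursion for $Z'$ holds from any starting state, and \eqref{eq:Z} is monotone in its starting value. Hence:
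\begin{itemize}
\item[(F)] $F_n(x,z)$ is a nondecreasing function of two arguments, the part of $\mathcal D_I$ read from $x$ and $\min\{z,\zeta_n(x)\}$.
\item[(G)] $G_n(x,z)$ is a nondecreasing function of the part of $\mathcal D_J$ read from $x$ and of $z$.
\end{itemize}

\emph{Step 2: the interpolation.}
For a series $\psi=\sum_a\psi_aq^a$ with absolutely summable coefficients, write
\[
\langle\psi\rangle(z):=\sum_{a\le z}\psi_a .
\]
Let $\Phi_n(x)$ and $\Gamma_n(x)$ be the power series whose partial sums are $F_n(x,\cdot)$ and $G_n(x,\cdot)$. Each has nonnegative coefficients with sum at most one. Define
\[
\Theta_n:=\EE\big[\langle\Phi_n(X^n)\Gamma_n(X^n)\rangle(Z_n)\big].
\]
At $n=N$ both series are constants, so $\Theta_N=\EE[fg]$. Since $Z_0=0$, we have $\Theta_0=\EE[f]\EE[g]$. It suffices to prove
\begin{equation}\label{eq:goal}
\Theta_n-\Theta_{n+1}\ge-4\varepsilon^2 .
\end{equation}

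\emph{Step 3: one slot.}
Fix $X^n=x$. Put $\phi=F_{n+1}(xo,0)$, $\gamma=G_{n+1}(xo,0)$, and
\begin{gather*}
u_e=\Phi_{n+1}(xe)-\phi,\qquad v_e=\Gamma_{n+1}(xe)-\gamma,\\
w_e=\pi_eq^{|e|-1},\qquad w=\textstyle\sum_ew_e .
\end{gather*}
Type $e$ moves the chain from $(x,z)$ to $(xe,z+1-|e|)$ if $|e|\le z+1$, and to $(xo,0)$ otherwise. Consequently,
\[
\Phi_n(x)=\phi+\sum_ew_eu_e,\qquad \Gamma_n(x)=\gamma+\sum_ew_ev_e .
\]
No negative power occurs, since $u_o$ and $v_o$ have no constant term. The same transition rule shows that $\Theta_{n+1}$ is the expected partial sum at $Z_n$ of
\[
\phi\gamma+\sum_ew_e\{(\phi+u_e)(\gamma+v_e)-\phi\gamma\}.
\]
Subtracting this series from $\Phi_n(x)\Gamma_n(x)$ leaves
\begin{equation}\label{eq:key}
\Big(\sum_ew_eu_e\Big)\Big(\sum_ew_ev_e\Big)-R=(w-1)R-wC+D,
\end{equation}
where
\begin{align*}
R&=\textstyle\sum_ew_eu_ev_e,\\
C&=\textstyle\sum_ew_e(u_e-u_o)(v_e-v_o),\\
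D&=\textstyle\big\{\sum_ew_e(u_e-u_o)\big\}\big\{\sum_ew_e(v_e-v_o)\big\}.
\end{align*}
The equality in \eqref{eq:key} follows by expanding $u_e$ and $v_e$ around $u_o$ and $v_o$.

\emph{Step 4: the three terms.}
By (F), $u_e$ has nonnegative coefficients, and its constant term vanishes unless $e\in I$. By (G), the same holds for $v_e$ with $J$ in place of $I$. Since $I\cap J=\emptyset$, and $u_ov_o$ is divisible by $q^2$, the series $R$ is a nonnegative combination of the powers $q^a$, $a\ge1$. Its coefficients depend only on $X^n$. Applying Lemma~\ref{lem:W} to each power gives
\[
\EE[\langle(w-1)R\rangle(Z_n)]\ge0 .
\]

Only types $e\in J$ contribute to $C$, since $v_e=v_o$ otherwise. For such a type, $xe$ and $xo$ give the same part of $\mathcal D_I$, and $\zeta_{n+1}(xe)\le\zeta_{n+1}(xo)$. By (F), $u_e$ is a truncation of $u_o$, so $u_o-u_e$ has nonnegative coefficients. By (G), $v_e-v_o$ has nonnegative partial sums. Multiplication by a series with nonnegative coefficients preserves the latter property. Thus $\langle-wC\rangle\ge0$ everywhere.

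Finally, the absolute values of the coefficients of each factor of $D$ sum to at most $2\varepsilon$. Hence $|\langle D\rangle|\le4\varepsilon^2$, and \eqref{eq:goal} follows.
\end{pf}

We can now prove the main theorem.

\begin{thm}\label{thm:NA}
Let $B=\infty$, let $I,J\subset\bbK$ be disjoint, and let $s,t\in\mathbb R$. Then
\[
\Cov\big(f(A_I(s)),\,g(A_J(t))\big)\le0
\]
for all coordinatewise nondecreasing Borel functions $f,g$ for which the two random variables are square integrable. In particular, $(A_1,\dots,A_K)$ is negatively associated.
\end{thm}
\begin{pf}
By symmetry and stationarity, assume $s\le t=0$. First let $f,g$ be continuous with values in $[0,1]$, and take $H>-s$. Evaluated at the slotted AoIs, $1-f$ and $1-g$ are nondecreasing functions of $\mathcal D_I$ and $\mathcal D_J$. By Lemma~\ref{lem:slot}, their covariance is at most $4\lambda^2H^2/N$. Let $N\to\infty$ using Lemma~\ref{lem:approx}, and then let $H\to\infty$.

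The indicator of a closed upper set is a monotone limit of such functions. Any Borel upper set is approximated in probability by the closed upper sets generated by its compact subsets. Integration over level sets and truncation give the general case.
\end{pf}

Negative association implies the two orthant inequalities \cite{JP} and the supermodular comparison with independent variables \cite{CV}. We thus obtain the following.

\begin{coro}
Let $B=\infty$, and let $A'_1,\dots,A'_K$ be independent with the same marginal distributions as the AoIs.
\begin{itemize}
\item[(i)] $\PP(A_k\le x_k\ \forall k)\le\prod_k\PP(A_k\le x_k)$, and likewise with $>$ in place of $\le$ inside the probabilities.
\item[(ii)] $\EE[c(A_1,\dots,A_K)]\le\EE[c(A'_1,\dots,A'_K)]$ for every supermodular $c$ for which both expectations exist.
\end{itemize}
\end{coro}
For this system, treating the AoIs as independent is therefore optimistic for the largest AoI. It is conservative for every convex penalty of a nonnegatively weighted sum.

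\section{Covariance}\label{sec:cov}

We keep $B=\infty$ and return to continuous time. For nonempty $M\subset\bbK$, put
\[
\kappa_M(\theta):=\theta-\lambda+\sum_{k\notin M}\lambda_k\wt S_k(\theta).
\]
This function is convex, negative at 0 and nonnegative at $\lambda$. It has a unique positive zero $\theta_M$, which is strictly increasing in $M$. We omit braces in subscripts.

Stop all packet generation at time 0. For $z\ge0$, let $-\sigma_M(z)$ be the timestamp of the newest packet from $M$ that is delivered by time $z$. Thus $\sigma_M(0)=\min_{k\in M}A_k$. Let $Z(x)$ be the time in $[-x,0]$ left unused by the packets generated in that interval.

\begin{lem}\label{lem:busy}
We have $\EE[\sigma_M(0)]=1/\sum_{k\in M}\lambda_k\wt S_k(\theta_M)$, and for $a\ge0$,
\begin{equation}\label{eq:occ}
\int_0^\infty\!\PP(\sigma_M(0)>x,Z(x)\ge a)\rd x=\re^{-\theta_Ma}\EE[\sigma_M(0)].
\end{equation}
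If $T$ is an independent exponential variable with rate $\theta>\theta_k$, then
\begin{equation}\label{eq:over}
\EE[\sigma_k(T)]=\EE[A_k]-\frac{1-\lambda_k\wt S_k(\theta)\EE[A_k]}{\kappa_k(\theta)} .
\end{equation}
\end{lem}
The proof is given in Appendix~\ref{app:busy}.

\begin{thm}\label{thm:cov}
For $B=\infty$ and $i\ne j$,
\[
\Cov(A_i,A_j)=-\!\!\prod_{k\in\{i,j\}}\!\frac1{\lambda_k}\bigg\{\frac1{\wt S_k(\theta_{ij})}-\frac1{\wt S_k(\theta_k)}\bigg\}<0 .
\]
\end{thm}
\begin{pf}
Write $m_k=\EE[A_k]=1/(\lambda_k\wt S_k(\theta_k))$, $r_k=\lambda_k\wt S_k(\theta_{ij})$ and $\sigma=\min\{A_i,A_j\}$. We have
\[
A_iA_j=\int_0^\sigma\{(A_i-x)+(A_j-x)\}\rd x .
\]
Condition on the packets generated in $[-x,0]$, and suppose that $\sigma>x$ and $Z(x)=z$. The older packets are offered exactly $z$ more units of service, so $A_k-x$ is distributed as $\sigma_k(z)$ for $k=i,j$. By \eqref{eq:occ},
\[
\EE[A_iA_j]=\frac{\EE[\sigma_i(T)]+\EE[\sigma_j(T)]}{r_i+r_j},
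\]
where $T$ has rate $\theta_{ij}$. Since $\kappa_i(\theta_{ij})=r_j$, \eqref{eq:over} gives $\EE[\sigma_i(T)]=\{m_i(r_i+r_j)-1\}/r_j$, and symmetrically for $j$. Therefore
\[
\EE[A_iA_j]-m_im_j=-\Big(\frac1{r_i}-m_i\Big)\Big(\frac1{r_j}-m_j\Big).
\]
Both factors are positive because $\theta_{ij}>\max\{\theta_i,\theta_j\}$.
\end{pf}

For $K=2$ we have $\theta_{12}=\lambda$, and $1/(\lambda_k\wt S_k(\lambda))$ is the mean AoI for $B=1$ \cite{JM}. This gives the formula a direct meaning.

\begin{coro}\label{cor:gain}
Let $K=2$, and let $g_k$ be the mean AoI of source $k$ for $B=1$ minus its mean AoI for $B=\infty$. Then $\Cov(A_1,A_2)=-g_1g_2$ for $B=\infty$.
\end{coro}

\section{Arbitrary Buffer Sizes}\label{sec:finite}

For finite $B$, the capacity left to older packets is no longer described by \eqref{eq:Z}. We work instead with the contents of the slotted system.

A \emph{stack} $a$ is a finite list of positive remaining service times, newest first. We write $ba$ for $b$ placed on top of $a$, and $a^-$ for $a$ after one slot of service. A type $e$ is regarded as a stack with one entry, or with none if $e=o$.

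Let $E_n^M$ be the event that no packet from $M$ in slots $1,\dots,n$ is delivered by time 0. Suppose that the system holds $a$ just before slot $n$. Let $p_n^M(a)$ be the conditional probability, given $E^M_n$, that all packets of $a$ are delivered by time 0. It is one for $a=\emptyset$, and we set it to zero if $a$ has more than $B$ entries. Define
\begin{align*}
p_n^M(e;a)&:=\mathbf 1\{ea\text{ has at most $B$ entries}\}\,p^M_n((ea)^-),\\
h_n^M&:=\textstyle\sum_{e\in M}\pi_ep^M_n(e;\emptyset)\le\varepsilon<1 .
\end{align*}
Then $\PP(E^M_{n+1}\mid E^M_n)=1-h^M_n$. If a nonempty stack is delivered, so is any packet placed on top of it. Hence, for $a\neq\emptyset$, we have $p_0^M(a)=0$ and
\begin{equation}\label{eq:rec}
(1-h^M_n)\,p^M_{n+1}(a)=\sum_{e\notin M}\pi_ep^M_n(e;a),
\end{equation}
where the sum includes $e=o$.

\begin{lem}\label{lem:stack}
For all stacks $a,b$ and all $n$, the following hold.
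\begin{itemize}
\item[(i)] $p^M_n(a)\le p^M_{n+1}(a)$.
\item[(ii)] $p^M_n(ba)\le p^M_n(b)\,p^M_n(a)$.
\item[(iii)] $p^M_n(a)\le p^{M'}_n(a)$ if $M\subset M'$.
\end{itemize}
\end{lem}
\begin{pf}
All statements are clear for $n=0$ or $a=\emptyset$, and (ii) is clear for $b=\emptyset$. We prove them in turn by induction on $n$. Statement (i) follows because \eqref{eq:rec} expresses $p^M_{n+1}$ as a nondecreasing function of $p^M_n$, the same for every $n$.

If (ii) holds at $n$, then
\begin{equation}\label{eq:sub}
p^M_n(e;ba)\le p^M_n(e;b)\,p^M_{n+1}(a)\quad\text{whenever }eb\ne\emptyset,
\end{equation}
by (i) and $(eba)^-=(eb)^-a$. Substitution in \eqref{eq:rec} gives (ii) at $n+1$.

For (iii), write $p'$ for $p^{M'}$. Combine \eqref{eq:rec} for $M'$ with \eqref{eq:sub} for $M'$, $b=\emptyset$ and $e\in M'\setminus M$. We obtain
\[
\Big\{1-\sum_{e\in M}\pi_ep'_n(e;\emptyset)\Big\}p'_{n+1}(a)\ge\sum_{e\notin M}\pi_ep'_n(e;a).
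\]
If $p'_n\ge p^M_n$, comparison with \eqref{eq:rec} gives $p'_{n+1}\ge p^M_{n+1}$.
\end{pf}

\begin{thm}\label{thm:finite}
For every $B\in\{1,2,\dots,\infty\}$ and all $x_k\ge0$,
\begin{equation}\label{eq:orth}
\PP(A_1>x_1,\dots,A_K>x_K)\le\prod_{k\in\bbK}\PP(A_k>x_k).
\end{equation}
\end{thm}
\begin{pf}
Take $M\subset\bbK$ and integers $1\le n_k\le N$, $k\in M$. Choose $j\in M$ with $n_j$ smallest, and put $\mathcal R=\bigcap_{k\in M\setminus\{j\}}E^k_{n_k}$. We show that
\begin{equation}\label{eq:haz}
\PP(E^j_{n+1}\mid E^j_n\cap\mathcal R)\le\PP(E^j_{n+1}\mid E^j_n),\quad 0\le n<n_j.
\end{equation}
Multiplying these inequalities gives $\PP(E^j_{n_j}\cap\mathcal R)\le\PP(E^j_{n_j})\PP(\mathcal R)$. Induction on $|M|$, Lemma~\ref{lem:approx} with $H>\max_kx_k$, and the absence of atoms then give \eqref{eq:orth}.

Call a packet \emph{forbidden} if its delivery violates $\mathcal R$. Condition on the types of slots $n+2,\dots,N$. They determine the stack just before slot $n+1$. We may ignore the cases in which a forbidden packet has already been delivered.

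Let $a$ be the top part of this stack, down to and including its newest forbidden packet. Some forbidden packet of the stack is delivered exactly when all of $a$ is delivered. If the stack has no forbidden packet, read the terms containing $a$ below as zero.

Put $\bar h=\sum_{e\in\{j\}}\pi_ep^M_n(e;\emptyset)$, which does not depend on the conditioning. Lemma~\ref{lem:stack}(iii) gives $h^j_n\le\bar h\le h^M_n$. Since $n+1\le n_k$ for all $k\in M$, the conditional probability of $E^j_{n+1}\cap\mathcal R$ is
\[
\PP(E^M_{n+1})\{1-p^M_{n+1}(a)\}\le(1-\bar h)\,c,
\]
where $c=\PP(E^M_n)\{1-p^M_{n+1}(a)\}$. By \eqref{eq:sub}, the conditional probability of $(E^j_n\setminus E^j_{n+1})\cap\mathcal R$ is
\[
\PP(E^M_n)\sum_{e\in\{j\}}\pi_e\{p^M_n(e;\emptyset)-p^M_n(e;a)\}\ge\bar h\,c .
\]
Averaging these two bounds shows that the left-hand side of \eqref{eq:haz} is at most $1-\bar h\le1-h^j_n$.
\end{pf}

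For two variables, \eqref{eq:orth} is equivalent to nonpositive covariance of all nondecreasing functions \cite{Leh}.

\begin{coro}\label{cor:pair}
For every $B$ and $i\ne j$, we have $\Cov(f(A_i),g(A_j))\le0$ whenever $f,g$ are nondecreasing and both variables are square integrable. In particular, the correlation coefficient of $A_i$ and $A_j$ is nonpositive.
\end{coro}

\section{Servers in Tandem}\label{sec:tandem}

We now consider $L$ servers in series with unlimited buffers. Every packet enters server 1 and is delivered when it leaves server $L$. Service times are independent, and at server $i$ they are exponential with rate $\mu_i$ for all sources. Each server preemptively serves its packet with the latest timestamp. For a single source, this policy minimizes the AoI \cite{BSS}.

We use the known connection between tandem queues and the Robinson--Schensted--Knuth correspondence \cite{OC}. Negative dependence of other quantities in the related last-passage model is studied in \cite{BS}.

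Call the law of a finite integer array $(y_v)$ \emph{convex} if it has finite support, one entry is fixed at zero, and its probabilities are proportional to a product of factors $c(y_u-y_v)$. Here each $c\ge0$ is log-concave with an interval as its support.

\begin{lem}\label{lem:sand}
Under a convex law, suppose that $y_v-y_u$ equals each of 0 and 1 with positive probability. The two conditional laws have a coupling $(y,y')$, in this order, such that
\[
0\le(y'_b-y'_u)-(y_b-y_u)\le1\quad\text{for every index }b.
\]
\end{lem}
This is a form of the standard monotonicity of random surfaces \cite{She}. A proof is given in Appendix~\ref{app:sand}.

\begin{thm}\label{thm:tandem}
In this tandem system, \eqref{eq:orth} and the conclusion of Corollary~\ref{cor:pair} hold for all $L$ and all positive rates.
\end{thm}
\begin{pf}
Use independent Poisson clocks $0,\dots,L$ with rates $\mu_0:=\lambda,\mu_1,\dots,\mu_L$. Clock 0 generates packets, whose sources are i.i.d.\ with probabilities $\beta_k=\lambda_k/\lambda$. When clock $i\ge1$ rings, the newest packet at server $i$, if any, moves on.

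Let $Q(x)$ count the packets generated in $[-x,0]$ and delivered by time 0. Older packets do not affect them. A \emph{chain} is a sequence $t_0<\dots<t_L$ in $[-x,0]$, where $t_i$ is a ring of clock $i$. Then $Q(x)$ is the largest number of disjoint chains. Indeed, the delivered packets use disjoint chains. Conversely, fix a family of disjoint chains. Induction over the rings shows that, at all times, at least as many packets as chains have passed each stage.

For $n=1,\dots,N$ in turn, list the clocks that ring in slot $n$ in decreasing order, and row-insert these letters into a tableau. Let $\nu(n)$ be its shape after $n$ slots, and let $P$ be the final tableau. We use two classical facts.
\begin{itemize}
\item The ring patterns correspond bijectively to the pairs $(\nu(\cdot),P)$ in which each row of $\nu$ starts empty and grows by 0 or 1 per slot, and $P$ is semistandard of shape $\nu(N)$ with letters $0,\dots,L$ \cite[Sec.~1.1]{Ful}.
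\item The first $c$ columns have total length equal to the largest size of a union of $c$ strictly decreasing subsequences of the inserted word \cite{Gre}.
\end{itemize}
By the second fact, $Q_n:=\nu_{L+1}(n)$ is the largest number of disjoint subsequences $(L,\dots,0)$. Thus $Q_n=Q(n\delta)$ for all $n$, unless some slot contains two rings. That event has probability $O(\delta)$.

The probability of $(\nu(\cdot),P)$ is proportional to $\prod_i(\re^{\mu_i\delta}-1)^{\#i}$, where $\#i$ counts the letter $i$ in $P$. Encode $P$ by the interlacing shapes formed by its letters $\le i$, for $0\le i\le L$. Every constraint now bounds a difference of two row lengths, and $\#i$ is a sum of such differences. Hence the array of all row lengths, together with an entry fixed at zero, has a convex law.

Attach i.i.d.\ sources to the slots where $Q_n$ increases, and define the events of Section~\ref{sec:finite} from these slots. As before, it suffices to prove \eqref{eq:haz}. Let $\EE'$ refer to the law tilted by $(1-\beta_j)^{Q_n}$, which is again convex. Put
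\begin{gather*}
\Delta=Q_{n+1}-Q_n,\qquad c_i=1-\sum_{k\in M\setminus\{j\}:\,n_k\ge i}\beta_k,\\
\Psi=\bigg(\frac{1-\sum_{k\in M}\beta_k}{1-\beta_j}\bigg)^{Q_n}\prod_{i=n+2}^Nc_i^{\,Q_i-Q_{i-1}},
\end{gather*}
with $0^0=1$. The complements of the left and right probabilities in \eqref{eq:haz} are, respectively,
\begin{equation}\label{eq:two}
\beta_j\frac{\EE'[\Psi\Delta]}{\EE'[\Psi c_{n+1}^{\Delta}]}\qquad\text{and}\qquad\beta_j\EE'[\Delta].
\end{equation}
Since $0<c_i\le c_{i+1}\le1$, summation by parts shows that $\Psi$ is a nonincreasing function of $Q_n$ and of the differences $Q_i-Q_{n+1}$, $i\ge n+2$. Unless $\Delta$ is constant, Lemma~\ref{lem:sand} gives a coupling in which none of these quantities increases when $\Delta$ changes from 0 to 1. Hence $\EE'[\Psi\Delta]\ge\EE'[\Psi]\EE'[\Delta]$. Since $c_{n+1}\le1$, the first quantity in \eqref{eq:two} is at least the second.
\end{pf}

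\section{Numerical Example}\label{sec:num}

Consider one server, two sources and exponential service with a common rate $\mu$. Then $\theta_k$ is the positive root of $\theta^2+(\mu-\lambda)\theta=\lambda_k\mu$. For $B=\infty$, Theorem~\ref{thm:cov} becomes
\[
\Cov(A_1,A_2)=-\frac{(\lambda-\theta_1)(\lambda-\theta_2)}{\lambda_1\lambda_2\mu^2}.
\]
Take $(\lambda_1,\lambda_2,\mu)=(2,2,4)$, where the correlation coefficient in \cite{JTWY} attains its minimum $-1/6$. For $B=1$, each mean AoI is 1 and the covariance is $-1/8$. For $B=\infty$, each mean is $(2+\sqrt2)/4\approx0.854$ and the covariance is $-(2-\sqrt2)^2/16\approx-0.021$, as in Corollary~\ref{cor:gain}. The buffer removes most of the covariance but leaves its sign unchanged.

\section{Conclusion}\label{sec:concl}

For Poisson sources sharing a server that works on the newest packet and discards the oldest, no buffer size or choice of service time distributions makes two simultaneous AoIs positively correlated. With an unlimited buffer, the AoIs are negatively associated and their covariances have a product form.

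For finite buffers and for exponential tandems, we proved only the upper orthant inequality. Negative association for those systems is not established here. Networks with nonexponential service or merging routes also remain for further study.

\appendices
\section{}\label{app:approx}
We prove Lemma~\ref{lem:approx}. Let $\alpha_i$ and $s_i$ be the generation and service times of the finitely many packets in $[-H,0]$. For large $N$ they occupy distinct slots.

A delivered packet leaves at its generation time plus the service times of itself and of all packets generated during its stay. By induction over the events, the order of generations, deliveries and the time $s$ is therefore determined by the signs of finitely many numbers $\alpha_i+\sum_{l\in C}s_l-t$. Here $C$ is a set of packets, and $t$ is $s$ or some $\alpha_j$ with $j\ne i$. This order also determines which packets are discarded.

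These numbers are almost surely nonzero, and rounding changes them by $O(\delta)$. For large $N$, the same packets have therefore been delivered at the observation time in both systems. Their timestamps differ by at most $\delta$, which proves the lemma.

\section{}\label{app:busy}
We prove Lemma~\ref{lem:busy}. Let $\Lambda(y)$ be the workload of a queue that starts with work $a$ and is fed by the sources outside $M$. Let $\tau$ be its first emptying time, and let $\tau'$ be the time until the first packet from $M$. Dynkin's formula for $\re^{-\theta\Lambda}$, stopped at $\tau$ and killed at $\tau'$, gives
\begin{equation}\label{eq:dyn}
\PP(\tau<\tau')-\re^{-\theta a}=\kappa_M(\theta)\,\EE\int_0^{\tau\wedge\tau'}\re^{-\theta\Lambda(y)}\rd y .
\end{equation}
Taking $\theta=\theta_M$ shows that $\PP(\tau<\tau')=\re^{-\theta_Ma}$.

Let $T$ be zero or an independent exponential variable with rate $\theta>\theta_M$, and put $V(x)=\PP(\sigma_M(T)>x)$. Let $U(x,a)$ be the probability that $\sigma_M(T)>x$ and that an extra packet of size $a$, generated at $-x$, is delivered by time $T$. The extra packet is not counted in $\sigma_M$. All packets generated during its stay leave before it, so none of them may come from $M$. According to whether it leaves before or after time 0,
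\begin{align*}
U(x,a)={}&\EE[V(x-\tau);\,\tau\le x,\ \tau<\tau']\\
&+\PP(x<\tau\wedge\tau',\ \Lambda(x)\le T).
\end{align*}
Integrating and using \eqref{eq:dyn}, we obtain
\begin{equation}\label{eq:U}
\int_0^\infty\!U(x,a)\rd x=\re^{-\theta_Ma}\EE[\sigma_M(T)]+\frac{\re^{-\theta_Ma}-\re^{-\theta a}}{\kappa_M(\theta)}.
\end{equation}
The last term is absent for $T=0$, which gives \eqref{eq:occ}.

Almost surely, exactly one packet is the newest delivered packet from $M$. The Mecke formula for Poisson processes thus yields
\[
1=\sum_{k\in M}\lambda_k\int_0^\infty\EE[U(x,S_k)]\rd x .
\]
Substituting \eqref{eq:U} gives the formula for $\EE[\sigma_M(0)]$ when $T=0$. It gives \eqref{eq:over} when $M=\{k\}$ and $T$ is exponential.

\section{}\label{app:sand}
We prove Lemma~\ref{lem:sand}. The product weight $\omega$ depends only on differences, so we may normalize $y_u=0$ and release the entry originally fixed. Log-concavity of the factors gives
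\[
\omega(y)\omega(y')\le\omega(y\vee y')\,\omega(y\wedge y').
\]
The four functions theorem \cite{AhD} extends this inequality from single arrays to finite sets of arrays, with joins and meets taken elementwise.

Let $\phi\le\psi$ be feasible values on a nonempty index set $U$. Apply the theorem to $\{y_U=\phi,\ y_b>c\}$ and $\{y_U=\psi,\ y_b\le c\}$. It follows that the law of $y_b$ given $y_U=\phi$ is stochastically smaller than its law given $y_U=\psi$. If also $\psi\le\phi+1$, translation invariance shows that the second law is smaller than the first shifted by one.

Start from $(y_u,y_v)=(0,0)$ and $(y'_u,y'_v)=(0,1)$. Sample the other entries one at a time, applying the two conditional quantile functions to a common uniform variable. Each step preserves $y\le y'\le y+1$, which proves the lemma.

\end{document}
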